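\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\real}{\mathbb R}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\lex}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\INT}{int}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A short proof of output sensitivity for multi-parametric LCPs with sufficient matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Columbano, Fukuda and Jones showed that a multi-parametric linear complementarity problem with a sufficient matrix can be solved, from one feasible basis, in time polynomial in the input and linear in the number of critical regions. For degenerate problems the regions are counted after a lexicographic perturbation. We give a short, self-contained proof of their theorem with the same bounds. It rests on two observations. The bases whose cones meet a convex set are connected by changes of at most two indices, so the search only has to test regions for emptiness. Under perturbation, such a test consists of repeatedly finding a feasible point and discarding the slack constraints. The decomposition is thus obtained without facet computations, pivot classification, dual programs or multi-objective optimization.
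\end{abstract}

\section{Introduction}

The linear complementarity problem (LCP) with matrix $M\in\real^{n\times n}$ and right hand side $y\in\real^n$ asks for vectors $w,z$ with
\begin{equation}\label{eq:lcp}
w-Mz=y,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0 .
\end{equation}
The book~\cite{CPS} covers its theory and applications. In the multi-parametric problem (pLCP), $y=q+Q\theta$ ranges over an affine subspace, and a solution is wanted as a function of $\theta$. Parametric linear and convex quadratic programs are special cases, among them those of explicit model predictive control~\cite{BMDP}.

Jones and Morari~\cite{JM} treated positive semidefinite matrices. Columbano, Fukuda and Jones~\cite{CFJ} treated all sufficient matrices. Starting from one feasible basis, their algorithm divides the set of feasible parameters into polyhedra, each carrying an affine solution. It solves $O(n^2)$ linear programs (LPs) per region when the subspace is in general position. Otherwise it solves $O(n^3)$ LPs per region of a lexicographically perturbed problem. Their proof classifies the pivots across a facet by signs in the dictionary. It then shows by a rank and duality argument that the perturbation gives general position, and converts the perturbed facet tests into multi-objective dual LPs.

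This paper proves the same result (Theorem~\ref{thm:main}) without those three steps. We establish connectivity among the cones in $\real^n$, before intersecting them with the subspace. No general position is needed there, and the search becomes very simple: change one or two indices of a known basis, and keep the new basis if its region is nonempty. Under perturbation, emptiness is decided by an induction on the degree in $\epsilon$. The algorithm of~\cite{CFJ} also reports which regions are adjacent. We recover this information with one more proposition, on which the decomposition does not depend.

The closest precedent for the search is the work of Arnstr\"om and Axehill~\cite{AA}, which follows~\cite{ODP,AJO}. For strictly convex quadratic programs they prove a combinatorial connectivity theorem and explore active sets by emptiness tests. They do not perturb, so in degenerate problems they also list overlapping regions. For pLCPs, Herceg et al.~\cite{HJKM} use feasibility tests in a pruned enumeration of all bases, and Adelgren and Wiecek~\cite{AW} give a different, two-phase method that avoids perturbation. Our induction adapts Wolfe's idea of recursing on the tight constraints at a degenerate point~\cite{Wolfe}. Other borrowed arguments are credited where they occur. Apart from elementary convexity and linear programming, the only external results used are the two facts on quadratic programs stated in the appendix.

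Section~\ref{sec:plcp} fixes notation and Section~\ref{sec:suff} proves connectivity. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:deg} deals with degeneracy, and Section~\ref{sec:cx} collects the results and counts the LPs. A small example follows in Section~\ref{sec:ex}.

\section{Parametric LCP and critical regions}\label{sec:plcp}

Fix $M\in\real^{n\times n}$, $q\in\real^n$ and $Q\in\real^{n\times d}$ of rank $d\ge1$. Put
\[
y(\theta):=q+Q\theta,\qquad S:=y(\real^d),\qquad A:=[\,I\ \ {-M}\,],\qquad K:=\cone(A),
\]
where $\cone$ denotes the set of nonnegative combinations of the columns. Let $\Theta_f$ be the set of $\theta$ for which~\eqref{eq:lcp} is solvable with $y=y(\theta)$. We assume $\Theta_f\ne\emptyset$.

Write $x=(w,z)\in\real^{2n}$. The indices $k$ and $k+n$ form a \emph{complementary pair}, and $\bar i$ denotes the partner of $i$. By a \emph{basis} we always mean a complementary basis: a set $B$ with one index from each pair, such that the matrix $A_B$ of the corresponding columns is invertible. We write $\beta:=A_B^{-1}$, with rows $\beta_i$ for $i\in B$, and likewise $\beta'$ for a basis $B'$. The \emph{basic solution} at $y$ has $x_i=\beta_iy$ for $i\in B$ and $x_i=0$ otherwise.

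\begin{defi}
The \emph{cone} and the \emph{critical region} of a basis $B$ are
\[
\C(B):=\cone(A_B)=\{y\mid\beta y\ge0\},\qquad \R_B:=\{\theta\mid\beta y(\theta)\ge0\}.
\]
The set of bases with $\R_B\neq\emptyset$ is denoted by $V$. Two regions are \emph{adjacent} if their intersection has dimension $d-1$.
\end{defi}

\begin{defi}
A \emph{polyhedral decomposition} of a convex set $P$ is a finite family of polyhedra of dimension $\dim P$ whose union is $P$ and whose relative interiors are pairwise disjoint.
\end{defi}

On $\R_B$ the basic solution is affine in $\theta$ and solves~\eqref{eq:lcp}. To solve the pLCP it therefore suffices to list bases whose regions form a polyhedral decomposition of $\Theta_f$. A parameter lying in several cells may be assigned to any of them.

\begin{fact}\label{fact}
If finitely many polyhedra cover a convex set with nonempty interior, then the full-dimensional ones among them cover it.
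\end{fact}
\begin{proof}
Their union is closed and contains a dense subset of the convex set.
\end{proof}

\section{Sufficient matrices}\label{sec:suff}

\begin{defi}
A matrix $M$ is \emph{column sufficient} if, whenever all products $z_k(Mz)_k$ are nonpositive, they are all zero. It is \emph{sufficient} if $M$ and $M^T$ are both column sufficient.
\end{defi}

From now on $M$ is sufficient.

\subsection{Complementary cones}

The first two lemmas go back to Cottle, Pang and Venkateswaran~\cite{CPV}. The count of zeros in the first is also used in~\cite[Lemma~3.8]{CFJ}. Let $\nu_B(y)$ be the number of zero entries of $\beta y$.

\begin{lem}\label{lem:count}
If $y\in\C(B)\cap\C(B')$, then $|B\setminus B'|\le\nu_B(y)+\nu_{B'}(y)$. In particular, the cones of distinct bases have disjoint interiors.
\end{lem}
\begin{proof}
Let $x=(w,z)$ and $x'=(w',z')$ be the two basic solutions at $y$. Then $w-w'=M(z-z')$ and
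\[
(z-z')_k(w-w')_k=-z_kw'_k-z'_kw_k\le0\qquad\text{for all }k.
\]
Column sufficiency gives $x_ix'_{\bar i}=0$ for every $i$. If $i\in B\setminus B'$, then $\bar i\in B'$, and so $\beta_iy=0$ or $\beta'_{\bar i}y=0$.
\end{proof}

\begin{lem}\label{lem:cover}
The cones $\C(B)$ have union $K$. Hence $\Theta_f=\{\theta\mid y(\theta)\in K\}$ is convex and is the union of the regions $\R_B$.
\end{lem}

The short proof is given in the appendix. The next proposition, which uses the familiar device of a generic segment, is all that the search requires.

\begin{prop}\label{prop:conn}
Let $X\subseteq\real^n$ be convex, and suppose that $\C(B)$ and $\C(B')$ meet $X$. Then there are bases $B=B_0,B_1,\dots,B_r=B'$ whose cones all meet $X$ and which satisfy $|B_{k-1}\setminus B_k|\le2$ for $k=1,\dots,r$.
\end{prop}
\begin{proof}
Join a point of $\C(B)\cap X$ to a point of $\C(B')\cap X$ by a segment. This segment is a compact subset of $X$, and the cones are closed and finite in number. So it has an open convex neighborhood $U$ such that every cone meeting $U$ also meets $X$.

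A point at which two rows of the inverse of one basis matrix vanish lies in one of finitely many linear subspaces $Z$ of dimension $n-2$. Both $\C(B)\cap U$ and $\C(B')\cap U$ have interior points. We can therefore choose $u\in\C(B)\cap U$ outside every $Z$, and then $u'\in\C(B')\cap U$ outside every hyperplane $Z+\real u$. The segment $[u,u']$ misses every $Z$.

This segment lies in the convex set $K$, so the cones cover it. Since it is connected and the cones are closed, there are bases $B=B_0,\dots,B_r=B'$ such that consecutive cones share a point of $[u,u']$. These cones meet $U$ and hence $X$. At a shared point both values of $\nu$ are at most one, and Lemma~\ref{lem:count} gives $|B_{k-1}\setminus B_k|\le2$.
\end{proof}

\subsection{Critical regions in general position}

\begin{defi}[\cite{CFJ}]
The subspace $S$ is in \emph{general position} if it meets the interior of every cone $\C(B)$ that it meets. In this case the \emph{critical region graph} $\G$ has node set $V$, with an edge for each pair of adjacent regions.
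\end{defi}

\begin{prop}\label{prop:gp}
If $S$ is in general position, then $\INT\R_B=\{\theta\mid\beta y(\theta)>0\}\ne\emptyset$ for every $B\in V$, and these regions form a polyhedral decomposition of $\Theta_f$.
\end{prop}
\begin{proof}
The set $\{\theta\mid\beta y(\theta)>0\}$ is an open subset of $\R_B$, and it is nonempty by general position. Conversely, consider the functions $\beta_iy(\cdot)$ at an interior point of $\R_B$. The nonconstant ones are positive there because they are affine and nonnegative nearby. The constant ones are positive by general position. Lemmas~\ref{lem:count} and~\ref{lem:cover} now give the decomposition.
\end{proof}

\section{Description of the algorithm}\label{sec:alg}

Algorithm~\ref{alg} tries every change of one or two indices. The branch at Line~\ref{line:adj} only records edges, and it can be deleted if the graph is not wanted.

\begin{algorithm}[ht]
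\caption{Enumeration of the feasible bases}\label{alg}
\textbf{Input:} $M$, $q$, $Q$ and one basis $B_0\in V$.\\
\textbf{Output:} a set of bases $\mathcal B$ and a set of edges $E$.
\begin{algorithmic}[1]
\STATE $\mathcal B:=\{B_0\}$, $E:=\emptyset$
\WHILE{some $B\in\mathcal B$ has not been processed}
  \FOR{each basis $B'$ with $1\le|B\setminus B'|\le2$}
    \IF{$B'\notin\mathcal B$}
      \STATE add $B'$ to $\mathcal B$ if $\R_{B'}\ne\emptyset$\label{line:feas}
    \ELSE
      \STATE add $\{B,B'\}$ to $E$ if $\R_B$ and $\R_{B'}$ are adjacent\label{line:adj}
    \ENDIF
  \ENDFOR
  \STATE mark $B$ as processed
\ENDWHILE
\end{algorithmic}
\end{algorithm}

By Proposition~\ref{prop:conn} with $X=S$, the algorithm ends with $\mathcal B=V$, whatever the position of $S$. In general position this already solves the pLCP, by Proposition~\ref{prop:gp}.

\subsection{Computation of the edges}\label{sec:edges}

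Call a pair $(i,j)\in B\times B'$ \emph{opposite} if $\beta'_j$ is a negative multiple of $\beta_i$. The system below is the adjacency test of~\cite{CFJ}; we justify it without reference to pivots.

\begin{prop}\label{prop:adj}
Let $S$ be in general position and let $B,B'\in V$ be distinct. If their regions are adjacent, then $|B\setminus B'|\le2$ and an opposite pair exists. For any opposite pair $(i,j)$, the regions are adjacent if and only if the following system has a solution:
\begin{equation}\label{eq:adj}
\beta_iy(\theta)=0,\qquad \beta_ky(\theta)>0\ \ (k\in B\setminus\{i\}),\qquad \beta'_ky(\theta)>0\ \ (k\in B'\setminus\{j\}).
\end{equation}
\end{prop}
\begin{proof}
Suppose that $(i,j)$ is opposite and~\eqref{eq:adj} has a solution. By general position, $\beta_iy(\theta)=0$ defines a hyperplane in $\real^d$. It contains $F:=\R_B\cap\R_{B'}$, and its points near the solution belong to $F$. Thus $\dim F=d-1$.

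Conversely, suppose $\dim F=d-1$. Take $\theta$ in the relative interior of $F$ and put $y:=y(\theta)$. The two regions are full-dimensional with disjoint interiors, so they lie on opposite sides of the hyperplane through $F$ and together contain a neighborhood of $\theta$. This has two consequences.
\begin{itemize}
\item No third cone contains $y$. Otherwise its region would have interior points arbitrarily near $\theta$, contrary to Proposition~\ref{prop:gp}.
\item The point $y$ lies strictly between a point of $S\cap\INT\C(B)$ and another point of $K$. Hence $y\in\INT K$.
\end{itemize}
By Lemma~\ref{lem:cover}, $\C(B)\cup\C(B')$ therefore contains a neighborhood of $y$.

The interiors of the two cones are disjoint, so $y$ is on the boundary of both. If $\beta_iy=0=\beta'_jy$, then the half-spaces defined by $\beta_i$ and $\beta'_j$ cover a neighborhood of a common boundary point, which forces $(i,j)$ to be opposite. The rows of $\beta$ are independent, as are those of $\beta'$, so there is exactly one such $i$ and one such $j$. Thus $\theta$ solves~\eqref{eq:adj} for this pair, and Lemma~\ref{lem:count} gives $|B\setminus B'|\le2$. There is no other opposite pair, because both rows of an opposite pair vanish on $\C(B)\cap\C(B')$.
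\end{proof}

In general position the algorithm therefore returns all edges of $\G$: when the second endpoint of an edge is processed, the first is already in $\mathcal B$.

\begin{rem}\label{rem:one}
If $B'=(B\setminus\{i\})\cup\{\bar i\}$, the test needs only $n$ conditions. On the hyperplane spanned by the common columns, $\beta_i$ and $\beta'_{\bar i}$ vanish and the other rows of $\beta$ and $\beta'$ agree. The pair $(i,\bar i)$ is opposite, since otherwise the interiors of the cones would meet near the sum of the common columns. For this pair the last group in~\eqref{eq:adj} repeats the second.
\end{rem}

\section{Extension to degenerate problems}\label{sec:deg}

Without general position, regions may overlap. As in~\cite{CFJ}, we replace $q$ by $q+\lex$, where $\lex:=(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$. We write $S^\epsilon$, $V^\epsilon$ and $\G^\epsilon$ for the resulting objects. ``For small $\epsilon$'' means for all $\epsilon$ in some interval $(0,\delta)$.

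\subsection{Lexicographic perturbation}

\begin{prop}\label{prop:lex}
For small $\epsilon$, the subspace $S^\epsilon$ is in general position.
\end{prop}
\begin{proof}
Fix $B$ and consider the polyhedral cone $P:=\C(B)+\im Q$. The set $\INT\C(B)+\im Q$ is open, convex and dense in $P$, so it equals $\INT P$. Hence $S^\epsilon$ meets $\C(B)$ but misses its interior exactly when $q+\lex$ is on the boundary of $P$. This boundary lies in finitely many hyperplanes $c^Ty=0$ with $c\ne0$. Each $c^T(q+\lex)$ is a nonzero polynomial in $\epsilon$, so only finitely many values of $\epsilon$ are excluded.
\end{proof}

\subsection{Computation in $S^\epsilon$}

The tests at Lines~\ref{line:feas} and~\ref{line:adj} now concern linear systems whose constant terms are polynomials in $\epsilon$ of degree at most $n$. One lemma handles both.

\begin{lem}\label{lem:rec}
Let $\Sigma(\epsilon)$ be a system of $m$ conditions on $\theta\in\real^d$, the $k$-th of which requires $a_k\theta+p_k(\epsilon)$ to be zero, nonnegative or positive. Here $a_k$ is a fixed row vector and $p_k$ is a polynomial of degree at most $r$. Then one of the following holds:
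\begin{enumerate}
\item for small $\epsilon$, the system has no solution;
\item some polynomial map $\theta(\epsilon)$ solves it for small $\epsilon$.
\end{enumerate}
One can decide which by at most $r+1$ LPs, each with at most $m$ constraints and $d+1$ unknowns.
\end{lem}
\begin{proof}
We use induction on $r$. If $r=0$, the system does not involve $\epsilon$. Replace each ``$>0$'' by ``$\ge t$'' and maximize $t$; the system is solvable exactly when some $t>0$ is feasible.

Let $r>0$. Relax the strict inequalities to weak ones, set $\epsilon=0$, and look for a solution $\theta_0$ with one LP. The vectors of constant terms for which the relaxed system is solvable form a finitely generated cone, which is closed. So if there is no $\theta_0$, the first alternative holds.

Otherwise let $J:=\{k\mid a_k\theta_0+p_k(0)=0\}$, and substitute $\theta=\theta_0+\epsilon\eta$. For $k\in J$,
\[
a_k\theta+p_k(\epsilon)=\epsilon\bigl(a_k\eta+\tilde p_k(\epsilon)\bigr),\qquad\text{where}\quad \tilde p_k(\epsilon):=\frac{p_k(\epsilon)-p_k(0)}{\epsilon}.
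\]
Let $\tilde\Sigma(\epsilon)$ impose the original sign conditions on $a_k\eta+\tilde p_k(\epsilon)$ for $k\in J$. Its degree is at most $r-1$, so the induction hypothesis applies to it.

If $\tilde\Sigma(\epsilon)$ has no solution, neither has $\Sigma(\epsilon)$. If a polynomial map $\eta(\epsilon)$ solves $\tilde\Sigma(\epsilon)$ for small $\epsilon$, then $\theta_0+\epsilon\eta(\epsilon)$ satisfies the conditions of $\Sigma(\epsilon)$ indexed by $J$. The remaining conditions are inequalities whose left sides tend to $a_k\theta_0+p_k(0)>0$, so they also hold for small $\epsilon$.
\end{proof}

Any solution $\theta_0$ will do, and it is used only to select rows. Its entries never enter a later LP.

There are finitely many bases and pairs of bases. Lemma~\ref{lem:rec} and Propositions~\ref{prop:adj} and~\ref{prop:lex} thus show that $V^\epsilon$ and $\G^\epsilon$ are constant for small $\epsilon$. From now on these symbols denote the constant values. Algorithm~\ref{alg} computes them from any $B_0\in V^\epsilon$ when its tests are answered by the lemma.

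\subsection{Removal of the perturbation}

\begin{prop}\label{prop:limit}
We have $V^\epsilon\subseteq V$. The unperturbed regions $\R_B$ with $B\in V^\epsilon$ cover $\Theta_f$ and have pairwise disjoint interiors. If $\dim\Theta_f=d$, the full-dimensional ones form a polyhedral decomposition of $\Theta_f$.
\end{prop}
\begin{proof}
For $B\in V^\epsilon$, Lemma~\ref{lem:rec} gives a polynomial map with $\beta(y(\theta(\epsilon))+\lex)\ge0$ for small $\epsilon$. Then $\theta(0)\in\R_B$, so $B\in V$.

The covering argument is that of~\cite{CFJ}. If $\theta\in\Theta_f$, then $y(\theta)+\lex\in K$, because $K$ contains the nonnegative orthant. For small $\epsilon$ this point lies in $\bigcup_{B\in V^\epsilon}\C(B)$. The union is closed, so it contains $y(\theta)$.

Now let $B\in V^\epsilon$ and $\theta\in\INT\R_B$. If $\beta_iQ\ne0$, then $\beta_iy(\theta)>0$. If $\beta_iQ=0$, then $\beta_i$ is constant on $S^\epsilon$, and it is positive there by Proposition~\ref{prop:lex}. Hence $y(\theta)+\lex\in\INT\C(B)$ for small $\epsilon$. By Lemma~\ref{lem:count}, this holds for at most one $B$. The last claim follows from Fact~\ref{fact}.
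\end{proof}

\begin{rem}\label{rem:low}
The condition $\dim\Theta_f=d$ is implicit in~\cite[Theorem~5.9]{CFJ}. For $M=0$, $q=0$ and $Q=(1,-1)^T$ one has $\Theta_f=\{0\}$, and no region is full-dimensional.

The general case reduces to the one above. Since the regions of $V^\epsilon$ cover the convex set $\Theta_f$, one of largest dimension has the same affine hull $L$ as $\Theta_f$. If $L$ is a point, that region is the decomposition. Otherwise replace $S$ by $\hat S:=y(L)$, which leaves every region unchanged and makes $\Theta_f$ full-dimensional in $L$. As $\hat S^\epsilon\subseteq S^\epsilon$, the bases feasible for $\hat S^\epsilon$ are found by applying Lemma~\ref{lem:rec} once to each member of $V^\epsilon$. Then apply Proposition~\ref{prop:limit} to $\hat S$.
\end{rem}

\section{Complexity of the algorithm}\label{sec:cx}

Let $T(m)$ bound the time for an LP with at most $m$ constraints and $d+1$ unknowns. In~\cite{CFJ} such a program is measured by the size of its dual, and its cost is written $T_{LP}(m,d+1)$.

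\begin{thm}[Columbano, Fukuda and Jones]\label{thm:main}
Let $M$ be sufficient and let $Q$ have rank $d$.
\begin{enumerate}
\item If $S$ is in general position, the regions of $V$ form a polyhedral decomposition of $\Theta_f$. Given one basis in $V$, the graph $\G$ can be computed with LP time per node at most
\[
n\,T(n)+\frac{n^2-n}{2}\,T(2n).
\]
\item For arbitrary $S$ and small $\epsilon$, the subspace $S^\epsilon$ is in general position and $\G^\epsilon$ is independent of $\epsilon$. Given one basis in $V^\epsilon$, this graph can be computed with LP time per node at most
\[
(n^2+n)\,T(n)+\frac{n^3-n}{2}\,T(2n).
\]
\item With $O(n)$ further LPs per node, one can select a subset of $V^\epsilon$ whose unperturbed regions form a polyhedral decomposition of $\Theta_f$.
\end{enumerate}
In parts 1 and 3 the basic solutions give a piecewise affine solution of the pLCP. Outside the LPs, the number of operations per node is polynomial in $n$. For rational data, the total time is polynomial in the input size and linear in the number of nodes.
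\end{thm}
\begin{proof}
Correctness was shown in Proposition~\ref{prop:gp} and Sections~\ref{sec:alg} and~\ref{sec:deg}, so it remains to count. Each node is processed once. It has at most $n$ candidates differing in one index and at most $(n^2-n)/2$ differing in two, and each candidate receives at most one test. An emptiness test has $n$ conditions. An adjacency test has fewer than $2n$, and only $n$ for a candidate of the first kind, by Remark~\ref{rem:one}. Lemma~\ref{lem:rec} with $r=0$ gives the first bound, and with $r=n$ it gives the second.

For part 3, the affine hull of $\R_B$ is found with $n$ LPs, by checking which of its inequalities always hold with equality. Proposition~\ref{prop:limit} and Remark~\ref{rem:low} then give the subset, with at most $n+1$ more LPs per node.

The remaining work for a candidate consists of Gaussian elimination, a comparison of rows and a lookup in $\mathcal B$. The lookup takes $O(n)$ steps if bases are stored as $n$-bit words in a binary trie. The coefficients of each LP in the search are $0$, $\pm1$ or, up to sign, entries of matrices $\beta[\,Q\ q\ I\,]$. For rational data they have polynomial size, as does a parametrization of $L$ in Remark~\ref{rem:low}. Rational LPs and linear equations are solvable in polynomial time~\cite{Sch}.
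\end{proof}

\begin{rem}
The two displayed bounds are those of~\cite[Theorems~6.1 and~6.2]{CFJ}. If the edges are not required, $T(2n)$ can be replaced by $T(n)$ in both. The adjacency graph of the decomposition in part 3 can be found by computing the dimension of each pairwise intersection. This takes $O(n)$ LPs per pair; no bound for this step is stated in~\cite{CFJ}.
\end{rem}

\begin{rem}
As in~\cite{CFJ}, the initial basis is part of the input. Finding it involves solving an ordinary LCP with a sufficient matrix; see~\cite{EV} for the complexity of that problem.
\end{rem}

\section{Example}\label{sec:ex}

Consider the degenerate instance of~\cite[Example~2]{CFJ}:
\[
M=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad Q=\begin{pmatrix}1\\-1\end{pmatrix},\qquad q=0 .
\]
Its regions are $\R_{\{2,3\}}=(-\infty,0]$, $\R_{\{1,2\}}=\{0\}$ and $\R_{\{1,4\}}=\R_{\{3,4\}}=[0,\infty)$.

Up to scaling, the perturbed system for $\{3,4\}$ is $-\epsilon-\epsilon^2\ge0$, $2\theta+\epsilon-\epsilon^2\ge0$. At $\epsilon=0$ we may take $\theta_0=1$, where only the first condition is tight. The reduced system is $-1-\epsilon\ge0$, so this basis is rejected. For $\{1,4\}$ the system is $\epsilon+\epsilon^2\ge0$, $\theta-\epsilon^2\ge0$. The same step leaves $1+\epsilon\ge0$, so this basis is accepted, as are the other two. Discarding the one-point region leaves the cells $(-\infty,0]$ and $[0,\infty)$, each with a single basis.

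\section{Conclusion}

Sufficiency enters the proof in two places. It bounds the number of indices in which two bases feasible at the same point can differ, and it makes the union of the cones convex. These facts give connectivity over any convex set of right hand sides, and a recursion on tight constraints then handles degeneracy. As in~\cite{CFJ}, the bound for degenerate problems counts the regions of the perturbed problem, and the search stores every basis it finds. The question raised there of finding a reverse search order is not addressed here.

\appendix
\section{The union of the complementary cones}

We prove Lemma~\ref{lem:cover} by the argument of~\cite{CPV}. It uses two classical facts. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there~\cite{FW}. At a minimum subject to linear inequalities, the gradient is a nonnegative combination of the inward normals of the tight constraints (the Karush--Kuhn--Tucker conditions).

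\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $y\in K$. The polyhedron $\{z\ge0\mid y+Mz\ge0\}$ is nonempty, and $z^T(y+Mz)$ is nonnegative on it. Let $z$ be a minimizer and put $w:=y+Mz$. There are $u,v\ge0$ with
\[
w+M^Tz=M^Tu+v,\qquad u_kw_k=v_kz_k=0\quad\text{for all }k .
\]
Consequently
\[
(z-u)_k\bigl(M^T(z-u)\bigr)_k=(z_k-u_k)(v_k-w_k)=-z_kw_k-u_kv_k\le0 .
\]
Since $M^T$ is column sufficient, $z_kw_k=0$ for all $k$. Thus $y\in\cone(A_J)$ for a set $J$ with one index from each complementary pair.

The convex set $K$ contains the nonnegative orthant. By Fact~\ref{fact}, it is covered by the full-dimensional cones $\cone(A_J)$, which are the cones $\C(B)$. Conversely, \eqref{eq:lcp} is solvable on each $\C(B)$, and it is solvable only for $y\in K$.
\end{proof}

\end{document}
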